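# A short proof of uniform approximation by Gaussian Nadaraya–Watson models with low-discrepancy sampling

Claude

*Autonomous unpublished manuscript*

**Keywords:** Approximate dynamic programming; Low-discrepancy sampling; Nadaraya–Watson models; Jensen's inequality

**Abstract.** A theorem of Cervellera, Gaggero and Macciò states that Gaussian Nadaraya–Watson (NW) models built on the first $L$ points of a $(d,n)$-sequence approximate any continuous value function on the unit cube uniformly, to any given accuracy, with one bandwidth serving for all large $L$. In this paper the theorem is proved by three elementary estimates. The central one is an application of Jensen's inequality, in which the kernel weights cancel. No result on discrepancy or dispersion is needed, and the error is not split into contributions from near and far points. The argument also gives an explicit error bound for Lipschitz functions. Furthermore, it shows that the bandwidth can be chosen independently of $L$, which the original statement asserts but the original proof does not establish.

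## 1. Introduction

Consider a stochastic system with a continuous state, to be controlled over $T$ stages at minimum expected cost. Dynamic programming reduces this problem to the computation of one value function per stage [1]. Such functions are seldom known in closed form, so Approximate Dynamic Programming (ADP) evaluates them at finitely many states and extends the values to the whole state space through a model [2]. One must then choose both the model and the states.

As to the model, a simple option is the weighted average of Nadaraya [3] and Watson [4], which also appears in reinforcement learning [5]. As to the states, the low-discrepancy sequences developed for numerical integration [6] offer a deterministic alternative to grids [7]. Related approximation results include the universality of normalized Gaussian networks [8], the uniform consistency of Nadaraya–Watson (NW) estimators under weak conditions on the design [9], and the analysis of kernel smoothing with low-discrepancy training sets in [10].

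The two choices were combined for ADP by Cervellera, Gaggero and Macciò [11]. Their main result [11, Theorem 2] concerns the Gaussian kernel, continuous value functions on the unit cube, and samples from a $(d,n)$-sequence. It says that any accuracy can be reached, uniformly over the states, by a suitable bandwidth and all sufficiently large sample sizes $L$.

The proof in [11] first imports from discrepancy theory the fact that the dispersion of the sample tends to zero. It then splits the error into a near and a far part. The far part is controlled by an auxiliary inequality and a comparison between the nearest sample point and the nearest far one. The bandwidth obtained in this way depends on $L$ (see Section 5).

Here we follow a different route. Squared distance is proportional to the logarithm of the reciprocal Gaussian kernel, and the NW average of the reciprocal kernel is exactly $L$ divided by the sum of the weights. Thus, Jensen's inequality bounds the weighted mean squared distance of the whole sample at once.

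The individual tools are classical:

- The reduction from continuous functions to squared distances is Korovkin's [12].
- The convexity step is a form of the bound $\log L$ on the entropy of a distribution over $L$ points [13], familiar in the study of Gibbs and softmax weights.
- Cutting a $(d,n)$-sequence into nets is standard [6].
- Bounding a sum of exponential weights from below through the mass of a small neighborhood is part of Laplace's method. The closest instance known to us is the quantitative Laplace principle of Fornasier, Klock and Riedl [14], where this bound is combined with a near–far split.

What we add is their combination in this setting. In summary, the paper contributes:

- a short, self-contained proof of [11, Theorem 2], with the quantifiers in the stated order;
- an explicit error bound for Lipschitz value functions, valid for all sample sizes above a given threshold;
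- an example showing that vanishing dispersion alone does not imply the conclusion of the theorem.

Section 2 recalls the ADP setting, and Section 3 defines the models and the sequences. The theorem and its entire proof are in Section 4.1, followed by some consequences in Section 4.2. Section 5 contains the example, and Section 6 concludes.

## 2. The approximate dynamic programming setting

Let $X_t\subset\mathbb R^n$ and $U_t$ be the state and decision sets at stage $t$. Denote by $\boldsymbol f$ the transition map, by $h$ the stage cost and by $h_T$ the final cost. Given realizations $\boldsymbol\theta_{t,1},\dots,\boldsymbol\theta_{t,S}$ of the noise, ADP starts from $\hat J_T=h_T$ and defines, for $t=T-1,\dots,0$,

$$
\tilde J_t^\circ(\boldsymbol x)=\min_{\boldsymbol u\in U_t}\frac1S\sum_{s=1}^S\Big[h(\boldsymbol x,\boldsymbol u,\boldsymbol\theta_{t,s})+\hat J_{t+1}\big(\boldsymbol f(\boldsymbol x,\boldsymbol u,\boldsymbol\theta_{t,s})\big)\Big]. \tag{1}
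$$

The approximation $\hat J_t$ is built from the values of $\tilde J_t^\circ$ on a sample $\Sigma_t^L=\{\boldsymbol x_{t,1},\dots,\boldsymbol x_{t,L}\}\subset X_t$.

The convergence analysis in [11] requires the uniform distance between $\tilde J_t^\circ$ and $\hat J_t$ to be small at every stage. As in the theorem and proof given there, we regard each $\tilde J_t^\circ$ as a given continuous function. Its dependence on the later stages through (1) is treated separately in Section 4.2. Again following [11], we take $X_t=[0,1]^n$ and deal with other domains after the proof.

## 3. Kernel models and sampling sequences

This section collects the definitions. In it, the stage index is omitted and $\|\cdot\|$ is the Euclidean norm.

### 3.1. Gaussian Nadaraya–Watson models

Given points $\boldsymbol x_1,\dots,\boldsymbol x_L$, a bandwidth $\alpha>0$ and a query point $\boldsymbol z$, put

$$
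K_j=e^{-\pi\|\boldsymbol z-\boldsymbol x_j\|^2/\alpha^2},\qquad W=\sum_{j=1}^L K_j,\qquad p_j=\frac{K_j}{W}.
$$

The weights $p_j$ are positive and sum to one. The NW model of $\tilde J^\circ$ is

$$
\hat J(\boldsymbol z,\alpha)=\sum_{j=1}^L p_j\,\tilde J^\circ(\boldsymbol x_j). \tag{2}
$$

Some formulas in [11] have $\alpha$ in place of $\alpha^2$, which only reparametrizes the bandwidth.

### 3.2. Nets and $(d,n)$-sequences

The following notions go back to Sobol' [15] and Niederreiter [16]. Let $b\ge2$ and $d\ge0$ be integers. Points are counted with multiplicity.

**Definition 1.** An *elementary interval in base $b$* is a box $\prod_{i=1}^n[a_ib^{-k_i},(a_i+1)b^{-k_i})$, with integers $k_i\ge0$ and $0\le a_i<b^{k_i}$. For an integer $q\ge d$, a *$(d,q,n)$-net in base $b$* is a family of $b^q$ points of the unit cube having exactly $b^d$ points in each elementary interval of volume $b^{d-q}$.

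**Definition 2.** A sequence $\boldsymbol x_1,\boldsymbol x_2,\dots$ is a *$(d,n)$-sequence in base $b$* if each block $\boldsymbol x_{mb^q+1},\dots,\boldsymbol x_{(m+1)b^q}$, with integers $m\ge0$ and $q>d$, is a $(d,q,n)$-net in base $b$.

## 4. Nadaraya–Watson approximation of the value functions

We first prove the approximation theorem, and then read some further information from the proof.

### 4.1. Approximation via Jensen's inequality

Theorem 2 of [11] is the case $\alpha=\alpha_t^*$ of the following statement.

**Theorem 1.** *Let $\hat J_t$ be the Gaussian NW model (2), and suppose that, for $t=0,\dots,T-1$:*

(i) *$\tilde J_t^\circ$ is a continuous function on $X_t=[0,1]^n$;*

(ii) *$\Sigma_t^L$ consists of the first $L$ points of a $(d,n)$-sequence, which may vary with $t$.*

*Then, given $\varepsilon>0$, there are $L^*$ and $\alpha_0^*,\dots,\alpha_{T-1}^*>0$ such that*

$$
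\sup_{\boldsymbol z\in X_t}\big|\tilde J_t^\circ(\boldsymbol z)-\hat J_t(\boldsymbol z,\alpha)\big|<\varepsilon
$$

*for all $t$, all $L>L^*$ and all $\alpha\in(0,\alpha_t^*]$.*

**Proof.** Fix a stage, drop its index, and write $g=\tilde J^\circ$. Let $b$ be the base of the sequence. Take any $\boldsymbol z\in X$, $\alpha>0$, and integers $k\ge1$ and $L\ge b^{d+nk}$.

Choose an elementary cube of side $b^{-k}$ whose closure contains $\boldsymbol z$. The complete blocks of length $b^{d+nk}$ make up at least half of the sample. By Definitions 1 and 2, each of them has a fraction $b^{-nk}$ of its points in that cube, hence within distance $\sqrt n\,b^{-k}$ of $\boldsymbol z$. Therefore

$$
W\ge\frac{L}{2b^{nk}}\,e^{-\pi nb^{-2k}/\alpha^2}. \tag{3}
$$

Since the logarithm is concave and $p_j/K_j=1/W$ for every $j$, we get from (3)

$$
\sum_{j=1}^Lp_j\|\boldsymbol z-\boldsymbol x_j\|^2
=\frac{\alpha^2}{\pi}\sum_{j=1}^Lp_j\log\frac1{K_j}
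\le\frac{\alpha^2}{\pi}\log\frac LW
\le nb^{-2k}+\frac{\alpha^2}{\pi}\log(2b^{nk}). \tag{4}
$$

By uniform continuity, there is $\delta>0$ such that $|g(\boldsymbol x)-g(\boldsymbol y)|\le\varepsilon/2$ whenever $\|\boldsymbol x-\boldsymbol y\|\le\delta$. With $C=2\max_X|g|/\delta^2$, it follows that $|g(\boldsymbol x)-g(\boldsymbol y)|\le\varepsilon/2+C\|\boldsymbol x-\boldsymbol y\|^2$ for all $\boldsymbol x,\boldsymbol y\in X$. Hence, by (4),

$$
|g(\boldsymbol z)-\hat J(\boldsymbol z,\alpha)|
\le\sum_{j=1}^Lp_j|g(\boldsymbol z)-g(\boldsymbol x_j)|
\le\frac\varepsilon2+Cnb^{-2k}+\frac{C\alpha^2}{\pi}\log(2b^{nk}). \tag{5}
$$

The right-hand side depends on neither $\boldsymbol z$ nor $L$. Choose $k$ so that its second term is less than $\varepsilon/4$, and then $\alpha_t^*$ so that its third term is less than $\varepsilon/4$ for $\alpha\le\alpha_t^*$. Finally, let $L^*$ be the largest of the numbers $b^{d+nk}$ over the $T$ stages. □

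Notice that the proof also covers rescaled and transformed domains. Suppose that $X=\varphi([0,1]^n)$ with $\varphi$ continuous, and that the sample is the image under $\varphi$ of the first $L$ points of a $(d,n)$-sequence. Choose the elementary cube around a preimage of $\boldsymbol z$, and replace $\sqrt n\,b^{-k}$ by the largest diameter of the image of a closed elementary cube of side $b^{-k}$. This diameter tends to zero as $k$ grows, because $\varphi$ is uniformly continuous. Nothing else changes.

### 4.2. Consequences for bandwidth selection

Inequality (4) does not involve the value function, so it turns regularity assumptions directly into error bounds.

**Corollary 1.** *In the setting of Theorem 1, suppose that $\tilde J_t^\circ$ has Lipschitz constant $\Lambda$ and that the sequence has base $b$. If $\alpha=b^{-k}$ for an integer $k\ge1$, then, for every $L\ge b^d\alpha^{-n}$,*

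$$
\sup_{\boldsymbol z\in X_t}\big|\tilde J_t^\circ(\boldsymbol z)-\hat J_t(\boldsymbol z,\alpha)\big|
\le\Lambda\,\alpha\sqrt{n+\frac1\pi\log\frac{2}{\alpha^n}}.
$$

**Proof.** The error at $\boldsymbol z$ is at most $\Lambda\sum_jp_j\|\boldsymbol z-\boldsymbol x_{t,j}\|$. Apply the Cauchy–Schwarz inequality and (4). □

When the recursion (1) is actually run, $\tilde J_t^\circ$ changes with $L$ through $\hat J_{t+1}$. Under standard additional assumptions, the bandwidths can still be fixed independently of $L$.

**Corollary 2.** *Let $X_t$, the samples and the models be as in Theorem 1. Suppose that $\boldsymbol f$, $h$ and $h_T$ are continuous, the sets $U_t$ are nonempty and compact, and the realizations $\boldsymbol\theta_{t,s}$ are fixed. Then, given $\varepsilon>0$, there are $L^*$ and bandwidths $\alpha_t^*>0$ such that the functions generated by (1) and (2) with these bandwidths satisfy $\sup_{X_t}|\tilde J_t^\circ-\hat J_t|<\varepsilon$ for all $t$ and all $L>L^*$.*

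**Proof.** The function $g$ enters the bound (5) only through $C$. Hence one choice of $k$ and $\alpha_t^*$ serves for any uniformly bounded, equicontinuous family. We show by backward induction that, once the later bandwidths are fixed, the functions $\tilde J_t^\circ$ form such a family as $L$ varies.

For $t=T-1$ the family is a single continuous function. Assume the claim at a stage $t\ge1$, with uniform bound $M$, and fix $\alpha=\alpha_t^*$ accordingly. Setting $\bar{\boldsymbol x}=\sum_jp_j\boldsymbol x_{t,j}$, we have

$$
\nabla_{\boldsymbol z}\hat J_t(\boldsymbol z,\alpha)=\frac{2\pi}{\alpha^2}\sum_{j=1}^Lp_j\,\tilde J_t^\circ(\boldsymbol x_{t,j})\,(\boldsymbol x_{t,j}-\bar{\boldsymbol x}).
$$

Thus, for every $L$, the model $\hat J_t$ is bounded by $M$ and has Lipschitz constant at most $2\pi\sqrt n\,M/\alpha^2$ on $\mathbb R^n$. The expressions minimized in (1) at stage $t-1$ are then uniformly bounded, with a common modulus of continuity on the compact set $X_{t-1}\times U_{t-1}$. Both properties are preserved by minimizing over $\boldsymbol u$, which completes the induction. Take $L^*$ as in Theorem 1. □

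## 5. An example on the role of dispersion

The only property of the sample used in the proof of [11, Theorem 2] is that its dispersion

$$
\delta_L=\sup_{\boldsymbol z\in X}\min_{j\le L}\|\boldsymbol z-\boldsymbol x_j\|
$$

tends to zero. In our parametrization, the far part of the error in [11, Eq. (7)] is bounded there by

$$
(L-P)\,\overline\Delta\,e^{-\pi\delta_L^2/\alpha^2},
$$

where $P$ counts the points within $2\delta_L$ of the query and $\overline\Delta$ is the oscillation of the value function. For fixed $L$, this bound vanishes as $\alpha\to0$. For fixed $\alpha$, however, the exponential tends to one as $L\to\infty$, while $L-P$ diverges. So the estimate provides a bandwidth for each large $L$, but not one bandwidth for all of them.

No argument based on vanishing dispersion alone can do better. Take $X=[0,1]$ and $\tilde J^\circ(x)=x$, and let $v_1,v_2,\dots$ be distinct irrational numbers that are dense in $X$. Define

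$$
x_j=\begin{cases}v_i&\text{if } j=i^2,\\ 1/j&\text{if } j\text{ is not a square.}\end{cases}
$$

The sequence is dense, so $\delta_L\to0$. Since every $K_j$ lies between $e^{-\pi/\alpha^2}$ and $1$, for each fixed $\alpha>0$ we have

$$
0\le\hat J(1,\alpha)\le\frac{e^{\pi/\alpha^2}}{L}\sum_{j=1}^Lx_j\le e^{\pi/\alpha^2}\,\frac{\sqrt L+1+\log L}{L}\longrightarrow0 .
$$

The error at $z=1$ therefore tends to $1$, whatever the bandwidth. What this sequence lacks is a fixed positive fraction of its points near every state. A $(d,n)$-sequence has that property by definition, and this is all that (3) uses.

## 6. Conclusions

We have proved the approximation theorem of [11], for Gaussian NW models, continuous value functions and $(d,n)$-sequences, directly from the definitions. The proof consists of a count of the points in one cube, Jensen's inequality, and Korovkin's quadratic bound. The sample size cancels between the first two steps. This is why one bandwidth works for all large samples, and it also gives the explicit bound for Lipschitz functions.
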